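# Minimax Excess-Distortion Exponents for Successive Refinement of Finite-Variance Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive refinement under quadratic distortion for a memoryless source that is known only to have second moment at most $\sigma^2$. Bai, Wu and Zhou derived achievable exponents for this problem using Gaussian codebooks. We determine how far any code can improve on them in the worst case, by giving single-letter formulas for the minimax exponents under both the joint excess-distortion probability (JEP) and the separate excess-distortion probabilities (SEP).

Let $r$ be the margin by which the rates exceed the Gaussian rate-distortion region. The minimax JEP exponent is positive exactly when $r>0$, with no condition on the tails of the source. The Gaussian source is not least favorable. A Student-$t$ source gives a closed-form upper bound that is asymptotically tight at low distortion, at small margin and at large margin. The exponent is $r^2-\frac56r^3+O(r^4)$ as $r\downarrow0$ and $2r-2\log r+O(1)$ as $r\to\infty$.

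Finally, ensembles that are invariant under rotations of blocks of $m$ symbols have minimax exponent of order $1/m$ for fixed $r>0$. Fully invariant ensembles, including Gaussian codebooks, have worst-case JEP bounded away from zero.

## I. Introduction

In successive refinement [2], [3], a source sequence is compressed into two messages. The first decoder reads one message and must meet a distortion level $D_1$. The second reads both and must meet a finer level $D_2$. A code is judged either by the probability that at least one decoder misses its level (JEP), or by the two individual probabilities (SEP).

For a known source on a finite alphabet, Marton [4] found the optimal exponent with one decoder. Kanlis and Narayan [5] extended her result to JEP, and Tuncel and Rose [6] treated SEP. Ihara and Kubo [7] found the exponent of a Gaussian source with one decoder.

When only the power of the source is known, the standard choice is a Gaussian codebook. Lapidoth [8] showed that it attains the Gaussian rate-distortion function on every ergodic source of that power. Zhou, Tan and Motani [9] derived its refined asymptotics, and Bai, Wu and Zhou [1] extended the achievability results to two layers. The JEP exponent in [1, Theorem 5] is the Cramér rate function of $X^2$, evaluated at a threshold set by the rates. This exponent is zero whenever $\mathsf E[e^{\theta X^2}]=\infty$ for all $\theta>0$, as it is for a Laplacian source. The positivity statement in [1, Lemma 6] therefore needs a tail condition.

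Is this loss caused by the source or by the codebook? More precisely, what exponent can one code guarantee for all memoryless sources of a given power, and which sources are hardest? At first order, both the best codebook and the hardest source are Gaussian. We show that in the large deviations regime neither is.

### A. Main Contributions

We first characterize the minimax JEP exponent at every rate pair (Theorem 1), and deduce the minimax SEP region (Theorem 2). The JEP converse holds even when the code is designed for the true source. The main difficulty is that the class contains sources that emit symbols of size $e^{\Theta(n)}$ with only exponentially small probability. We show that such symbols trade rate for exponent at slope two, and that the single-letter formula already accounts for this trade.

We next bound the formula in closed form (Theorem 3 and Corollary 4). The upper bound comes from a Student-$t$ source whose number of degrees of freedom depends on the rates. The lower bound shows that the exponent is positive throughout the interior of the Gaussian region, and that the upper bound is asymptotically tight in three regimes.

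Finally, we identify rotation invariance as the obstacle for Gaussian codebooks (Theorem 5). No choice of powers or of distance-based encoder removes it.

### B. Other Related Works

Sakrison [10] studied the first-order rate for a class of sources, and Mahmood and Wagner [11] studied minimax redundancy. To our knowledge, the minimax exponent under a second-moment constraint has not been determined before, even for one decoder.

Several of our tools are known. Worst-case large deviations under moment constraints were studied by Pandit and Meyn [12]. The dual formula in Lemma 6(i) and the associated martingale bound are familiar from the bandit literature [13], [14]. Student densities maximize Rényi entropy under a variance constraint [15], [16], which explains their appearance here. Our converses use the change of measure of [4] and the volume comparison of [7]. Storing outliers separately and rotating in blocks are both common in practical quantization; see [17] for the latter.

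### C. Organization of the Rest of the Paper

Section II formulates the problem and Section III states the results. Sections IV to VI contain the proofs, and Section VII concludes. Routine lemmas are proved in the appendix.

## II. Problem Formulation

### Notation

Logarithms are natural, and $d(x^n,y^n)=\frac1n\|x^n-y^n\|^2$. We write $H$ for entropy, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. The quadratic rate-distortion function of $Q$ is $R(Q,D)$. The $\mathcal N(0,v)$ density is $N_v$. For real $\nu>0$, $\chi^2_\nu$ is a gamma variable with shape $\nu/2$ and scale $2$.

### A. Problem Formulation

Fix $\sigma^2>D_1\ge D_2>0$. Let $\mathcal P$ be the set of all distributions $P$ on $\mathbb R$ with $\mathsf E_P[X^2]\le\sigma^2$.

**Definition 1.** An $(n,M_1,M_2)$-code consists of encoders $f_j:\mathbb R^n\to[M_j]$, $j=1,2$, and decoders $\phi_1:[M_1]\to\mathbb R^n$ and $\phi_2:[M_1]\times[M_2]\to\mathbb R^n$. An *ensemble* is a random code of fixed sizes that is independent of the source.

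For $X^n\sim P^n$, let $\hat X_1^n,\hat X_2^n$ be the two reproductions. The SEP are $\mathrm P_j^n(P)=\Pr\{d(X^n,\hat X_j^n)>D_j\}$. The JEP $\mathrm P^n(P)$ is the probability of the union of these two events. For an ensemble, the probabilities also average over the code.

As in [1], a sequence of codes has *rates* $(R_1,R_2)\in[0,\infty)^2$ if
$$\limsup\tfrac1n\log M_1\le R_1,\qquad \limsup\tfrac1n\log M_1M_2\le R_1+R_2 .$$

We will use *rate transfer*. Suppose $M_1\le e^a$ and $M_1M_2\le e^{a+b}$ with $b\ge0$. Moving part of the second index into the first message gives the same reproductions with sizes $\lceil e^a\rceil$ and $\lceil 2e^b\rceil$.

### B. The Rate-distortion Region

Put $D_0=\min\{D_1,D_2e^{2R_2}\}$, which is the quantity $\lambda D_1$ of [1]. The *margin* over the Gaussian region is
$$r=\min\Big\{R_1-\tfrac12\log\tfrac{\sigma^2}{D_1},\;R_1+R_2-\tfrac12\log\tfrac{\sigma^2}{D_2}\Big\}=R_1-\tfrac12\log\tfrac{\sigma^2}{D_0}.$$

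For a finitely supported $Q$, let $\mathcal R(Q)$ be Rimoldi's region [2]. A pair $(R_1,R_2)\in\mathbb R\times[0,\infty)$ belongs to it if, for every $\gamma>0$, some test channel from $X\sim Q$ to real variables $(Y_1,Y_2)$ satisfies
$$\mathsf E(X-Y_j)^2\le D_j\ \ (j=1,2),\qquad I(X;Y_1)\le R_1+\gamma,\qquad I(X;Y_1,Y_2)\le R_1+R_2+\gamma. \tag{1}$$

### C. Definitions of Fundamental Limits

**Definition 2.** The minimax JEP exponent $E^*(R_1,R_2)$ is the supremum of
$$\liminf_{n\to\infty}-\frac1n\log\sup_{P\in\mathcal P}\mathrm P^n(P)$$
over sequences of codes with rates $(R_1,R_2)$. The matched exponent $E_P(R_1,R_2)$ is defined in the same way with $\mathcal P$ replaced by $\{P\}$.

**Definition 3.** The minimax SEP region $\mathcal E^*(R_1,R_2)$ is the set of $(E_1,E_2)\in[0,\infty)^2$ for which one sequence of codes with rates $(R_1,R_2)$ satisfies
$$\liminf_{n\to\infty}-\frac1n\log\sup_{P\in\mathcal P}\mathrm P^n_j(P)\ge E_j,\qquad j=1,2 .$$

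**Definition 4.** Let $m$ divide $n$. An ensemble is *$m$-invariant* if its JEP, conditioned on $X^n=x^n$, is unchanged when each consecutive block of $m$ coordinates of $x^n$ is multiplied by its own orthogonal matrix. The exponent $E_m^*(R_1,R_2)$ is defined as in Definition 2 using $m$-invariant ensembles, with $n$ running through the multiples of $m$.

The four ensembles of [1] are $n$-invariant. Their codebook distributions are rotation invariant, and their encoders use only distances.

## III. Main Results

### A. Exact Minimax Exponents

For $u\in[0,1)$, define
$$\ell_u(x)=\log\Big(1-u+u\frac{x^2}{\sigma^2}\Big),\qquad K(Q)=\sup_{0\le u<1}\mathsf E_Q[\ell_u(X)].$$
With infima over finitely supported $Q$, let
$$F(R_1,R_2)=\inf\{K(Q):(R_1,R_2)\notin\mathcal R(Q)\},\qquad F_D(R)=\inf\{K(Q):R(Q,D)>R\}.$$
Note that $F(R_1,R_2)=0$ for $R_1<0$, as seen by taking $Q$ to be the point mass at zero.

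**Theorem 1.** *For all $R_1,R_2\ge0$,*
$$E^*(R_1,R_2)=\inf_{P\in\mathcal P}E_P(R_1,R_2)=F(R_1,R_2).$$
*The supremum in Definition 2 is attained. The function $F$ is nondecreasing and $2$-Lipschitz in each rate.*

The proof is in Section IV. We make three remarks.

First, taking $D_1=D_2=D$ and $R_2=0$ shows that $F_D(R)$ is the minimax exponent with one decoder.

Second, the achievability proof uses only the bound $\mathsf E[X_i^2\mid X^{i-1}]\le\sigma^2$. It therefore covers sources with memory that satisfy this bound.

Third, one flag bit lets the encoder choose between our code and any other. The guarantee $F$ can thus be added to the scheme of [1] without lowering its exponent on light-tailed sources.

**Theorem 2.** *For all $R_1,R_2\ge0$,*
$$F_{D_0}(R_1)\le F(R_1,R_2)\le\min\{F_{D_1}(R_1),\,F_{D_2}(R_1+R_2)\}. \tag{2}$$
*In particular, $F(R_1,R_2)=F_{D_1}(R_1)$ if $R_2\ge\frac12\log\frac{D_1}{D_2}$. Moreover, $\mathcal E^*(R_1,R_2)$ consists of the nonnegative pairs with*
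$$E_1\le F_{D_1}(R_1),\qquad E_2\le F_{D_2}(R_1+R_2),\qquad\min\{E_1,E_2\}\le F(R_1,R_2).$$

The proof is in Section IV-D. The code behind the lower bound in (2) uses its second layer only to cover a Euclidean ball, as the second-layer codebooks of [1] do. The improvement comes from the first layer.

### B. Closed-Form Bounds

Let $\psi$ be the digamma function and $B$ the beta function. For $\nu>0$, define
$$\xi(\nu)=\psi\big(\tfrac{\nu+1}2\big)-\psi\big(\tfrac\nu2\big),\qquad Z_\nu=\sqrt\nu\,B\big(\tfrac\nu2,\tfrac12\big),$$
$$\rho(\nu)=\log\frac{Z_\nu}{\sqrt{2\pi e}}+\frac{\nu+1}2\,\xi(\nu),\qquad \kappa(\nu)=\xi(\nu)-\log\Big(1+\frac1\nu\Big),$$
$$c_\nu(\delta)=\mathsf E\max\Big\{1,\sqrt{\delta\chi_\nu^2/\nu}\Big\}.$$
By Lemma 10, $\rho$ is a decreasing bijection of $(0,\infty)$ onto itself. Let $P_\nu$ be the Student-$t$ distribution with $\nu+2$ degrees of freedom, scaled to have variance $\sigma^2$.

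**Theorem 3.** *If $r\le0$, then $F(R_1,R_2)=0$. If $r>0$, let $\nu$ solve $\rho(\nu)=r$. Then $F(R_1,R_2)>0$ and*
$$\kappa(\nu)-2\log c_\nu\Big(\frac{eD_0}{\sigma^2}\Big)\le F(R_1,R_2)\le E_{P_\nu}(R_1,R_2)\le\kappa(\nu). \tag{3}$$
*Furthermore, there are $r_0,c>0$, depending only on $D_1/\sigma^2$, such that*
$$\kappa(\nu)-F(R_1,R_2)\le e^{-c/r}\qquad\text{for }0<r\le r_0. \tag{4}$$

**Corollary 4.** *Let $r=\rho(\nu)>0$ and write $F=F(R_1,R_2)$. In (ii) and (iii), $D_1/\sigma^2$ is fixed.*

1. *(i) $0\le\kappa(\nu)-F\le2\sqrt{eD_0/\sigma^2}$.*
2. *(ii) $F=r^2-\frac56r^3+O(r^4)$ as $r\downarrow0$.*
3. *(iii) $F=2r-2\log r-\log\frac{2e}\pi+o(1)$ as $r\to\infty$.*
4. *(iv) The source $\mathcal N(0,\sigma^2)$ has matched exponent $\frac12(e^{2r}-1)-r$, which is strictly larger than $\kappa(\nu)$.*

The proofs are in Section V.

The Gaussian exponent in (iv) is $r^2+\frac23r^3+O(r^4)$. To leading order at small margin, therefore, protection against every finite-variance source costs nothing. At large margin, the Gaussian exponent grows exponentially while the minimax exponent grows linearly.

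As an example, take $\nu=1$. Then $r=\frac12\log\frac{8\pi}e\approx1.112$ and $\kappa=\log2$. If $D_0\le\sigma^2/20$, then (3) gives $0.691\le F\le0.694$. At the same margin, the Gaussian source has exponent about $3.01$.

### C. Rotation-Invariant Ensembles

**Theorem 5.** *Let $r>0$.*

*(i) For every $m\ge1$,*
$$\frac{F(R_1,R_2)}m\le E_m^*(R_1,R_2)\le\frac{2r}m .$$

*(ii) Every sequence of $n$-invariant ensembles with rates $(R_1,R_2)$ satisfies*
$$\liminf_{n\to\infty}\,\sup_{P\in\mathcal P}\mathrm P^n(P)\ge1-\exp(-e^{-2r}).$$
*It also satisfies $\liminf-\frac1n\log\mathrm P^n(P)=0$ for every $P\in\mathcal P$ such that $\mathsf E_P[e^{\theta X^2}]=\infty$ for all $\theta>0$.*

The proof is in Section VI. By Corollary 4(iii), the ratio of the two bounds in (i) tends to one as $r\to\infty$. The factor $1/m$ arises because a rotation spreads one outlier over $m$ coordinates. This multiplies the cost of describing the outlier by $m$ and leaves its probability unchanged.

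## IV. Proof of the Exact Exponents (Theorems 1 and 2)

By scaling, we take $\sigma^2=1$ in all proofs.

### A. Preliminaries

The next three lemmas are proved in the appendix.

**Lemma 6.** *Let $Q$ be finitely supported.*

*(i) $K(Q)=\min_{P\in\mathcal P}\mathrm{KL}(Q\|P)$.*

*(ii) For $N\ge3$ and $\mathcal U_N=\{\frac1N,\dots,\frac{N-1}N\}$, we have $K(Q)\le\max_{u\in\mathcal U_N}\mathsf E_Q[\ell_u]+\log\frac N{N-2}$.*

**Lemma 7.** *Let $Q$ be finitely supported.*

*(i) Given a test channel and $t\in[0,1]$, there is another whose two distortions are multiplied by $1-t$ and whose two informations in (1) are larger by at most $tH(Q)$.*

*(ii) If $(R_1,R_2)\notin\mathcal R(Q)$, then for some $\gamma>0$ no test channel satisfies (1), even with each $D_j$ replaced by $D_j+\gamma$.*

**Lemma 8** (type covering, cf. [5]). *Fix a finite set $\mathcal X\subset\mathbb R$ and $\tau>0$. For all large $n$, the following holds for every $n$-type $Q$ on $\mathcal X$ and every test channel with outputs in $\mathcal X^2$. There is a code with*
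$$\log M_1\le n(I(X;Y_1)+\tau),\qquad\log M_1M_2\le n(I(X;Y_1,Y_2)+\tau)$$
*that reproduces every sequence of type $Q$ within distortions $\mathsf E(X-Y_j)^2+\tau$, $j=1,2$.*

The following lemma is the key to handling outliers.

**Lemma 9.** *For $R_1\in\mathbb R$ and $R_2,T\ge0$,*
$$F(R_1+T,R_2)\le F(R_1,R_2)+2T.$$

*Proof.* Assume $T>0$. Take $Q$ with $(R_1,R_2)\notin\mathcal R(Q)$, and take $\gamma$ from Lemma 7(ii). For a large integer $L$, let $U_L$ be uniform on $\{L+1,\dots,2L\}$, and put
$$\beta=\frac T{\log L},\qquad Q_L=(1-\beta)Q+\beta U_L .$$
Since $\ell_u(x)\le\log x^2$ for $|x|\ge1$,
$$K(Q_L)\le K(Q)+\beta\log(4L^2)=K(Q)+2T+o(1).$$
It therefore suffices to show that $(R_1+T,R_2)\notin\mathcal R(Q_L)$ for all large $L$.

Suppose otherwise, and take a test channel satisfying (1) for $Q_L$ and this rate pair, with slack $\gamma/2$. Let $S=1\{X>L\}$. Since $S$ is a function of $X$, both $Y=Y_1$ and $Y=(Y_1,Y_2)$ satisfy
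$$I(X;Y)\ge(1-\beta)I(X;Y\mid S=0)+\beta I(X;Y\mid S=1).$$

Given $S=1$, the distortion of $Y_1$ is at most $D_1/\beta$. Add to $X$ an independent variable that is uniform on $[-\frac12,\frac12]$. This leaves the mutual information unchanged and gives differential entropy $\log L$. The Gaussian entropy bound then yields
$$\beta I(X;Y\mid S=1)\ge\beta\log L-\frac\beta2\log\Big(2\pi e\Big(\frac{D_1}\beta+\frac1{12}\Big)\Big)=T-o(1).$$

Given $S=0$, we have $X\sim Q$, and the distortions are at most $D_j/(1-\beta)$. By the last two displays, the two conditional informations are at most $R_1+\gamma/2+o(1)$ and $R_1+R_2+\gamma/2+o(1)$. For large $L$, this contradicts the choice of $\gamma$. ∎

Monotonicity of $F$ follows from its definition, and so does $F(R_1,R_2+T)\le F(R_1+T,R_2)$. Lemma 9 thus gives the Lipschitz claim of Theorem 1. It also shows that $F$ is finite.

### B. Achievability under JEP

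Write $F=F(R_1,R_2)$ and assume $F>0$. Fix $0<\delta<F/3$ and put $E=F-3\delta$. Choose $N$ with $\log\frac N{N-2}\le\delta$, and define
$$\mathcal A_n=\Big\{x^n:\ \sum_{i=1}^n\ell_u(x_i)\le nE\ \text{ for all }u\in\mathcal U_N\Big\}. \tag{5}$$
Every $P\in\mathcal P$ has $\mathsf E_P[e^{\ell_u(X)}]\le1$. By Markov's inequality and a union bound,
$$P^n(\mathcal A_n^c)\le Ne^{-nE}. \tag{6}$$
We construct a code that meets both distortion levels on all of $\mathcal A_n$.

*Step 1: separating the outliers.* For $A>e$, put
$$\eta=(\log A)^{-2},\qquad\mathcal X=\eta\mathbb Z\cap[-A,A],\qquad t=6\eta/\sqrt{D_2}.$$
Fix $A$ so large that $t\le1$ and
$$\frac{(F+2\log N)\log N}{2\log A}\le\delta,\qquad t\log|\mathcal X|\le\delta,\qquad\sum_{z\in\eta\mathbb Z,\ |z|>A}|z|^{-1-\delta}\le\delta. \tag{7}$$
All three left-hand sides tend to zero as $A\to\infty$.

Given $x^n\in\mathcal A_n$, round each coordinate toward zero to a multiple of $\eta$. Write the result as $v^n+z^n$, where $z^n$ holds the coordinates of magnitude greater than $A$ and $v^n\in\mathcal X^n$ holds the others. Let $Q$ be the type of $v^n$, let $\omega$ be the fraction of nonzero entries of $z^n$, and let
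$$T=\frac1n\sum_{i:z_i\ne0}\log|z_i| .$$

*Step 2: the rate left for $v^n$.* Let $u\in\mathcal U_N$. The function $\ell_u$ increases with $|x|$. It also satisfies $\ell_u(0)\le0$ and $\ell_u(z)\ge2\log|z|-\log N$. Hence
$$E\ge\mathsf E_Q[\ell_u]+2T-\omega\log N. \tag{8}$$
Since $\ell_u\ge-\log N$, this gives $2T\le F+2\log N$. Since $\omega\log A\le T$, (7) then gives $\omega\log N\le\delta$. By (8), Lemma 6(ii) and Lemma 9,
$$K(Q)\le E-2T+2\delta<F-2T\le F(R_1-T,R_2).$$
By the definition of $F$, it follows that
$$(R_1-T,R_2)\in\mathcal R(Q). \tag{9}$$
In particular, $T\le R_1$.

*Step 3: describing $z^n$.* Give $x^n$ the label $(Q,k)$, where $k=\lceil nT\rceil\le nR_1+1$. There are polynomially many labels. Every vector $z^n$ that occurs with a given $k$ satisfies
$$1\le e^{(1+\delta)k}\prod_{i:z_i\ne0}|z_i|^{-1-\delta}.$$
Summing over $z^n$ and using (7) shows that there are at most $e^{(1+\delta)k+n\delta}$ such vectors.

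*Step 4: describing $v^n$.* Fix a label that occurs. By (9), $(R_1-\frac{k-1}n,R_2)\in\mathcal R(Q)$. Take a test channel satisfying (1) for this pair with $\gamma=\delta$. Apply Lemma 7(i) with the above $t$, and then move each $Y_j$ to the nearest point of $\mathcal X$. The informations increase by at most $\delta$. The root-mean-square errors are at most
$$\sqrt{(1-t)D_j}+\eta\le\sqrt{D_j}-2\eta .$$

Now apply Lemma 8 with $\tau=\min\{\delta,\eta^2\}$, followed by rate transfer. This gives a code for all sequences of type $Q$, with sizes $\lceil e^{n(R_1+3\delta)-k+1}\rceil$ and $\lceil2e^{nR_2}\rceil$. Its reproductions $y_j^n$ satisfy $\|v^n-y_j^n\|\le\sqrt n(\sqrt{D_j}-\eta)$.

*Step 5: the code.* The first message contains the label, the vector $z^n$ and the first index from Step 4. The second message is the second index. Decoder $j$ outputs $z^n+y_j^n$. Rounding moved $x^n$ by at most $\eta\sqrt n$, so both distortion levels are met. The sizes satisfy
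$$\log M_1\le n\big(R_1+(4+R_1)\delta\big)+O(\log n),\qquad\log M_2\le nR_2+\log3 .$$

By (6), the worst-case JEP is at most $Ne^{-n(F-3\delta)}$. Letting $\delta$ decrease to zero slowly enough with $n$ gives one sequence of codes with rates $(R_1,R_2)$ and exponent at least $F$.

### C. Converse under JEP

Take $Q$ with $(R_1,R_2)\notin\mathcal R(Q)$. By Lemma 6(i), some $P\in\mathcal P$ has $\mathrm{KL}(Q\|P)=K(Q)$. Consider a sequence of codes with rates $(R_1,R_2)$, and let $\mathcal B_n$ be the set of sequences on which a distortion level is missed.

We claim that $\liminf Q^n(\mathcal B_n)>0$. Suppose instead that $Q^n(\mathcal B_n)\to0$ along a subsequence. Clip the reproductions to the convex hull of the support of $Q$. Under $Q^n$, the expected distortions are then at most $D_j+o(1)$. With $J$ uniform on $[n]$ and independent of the source,
$$\log M_1\ge nI(X_J;\hat X_{1,J}),\qquad\log M_1M_2\ge nI(X_J;\hat X_{1,J},\hat X_{2,J}).$$
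This contradicts Lemma 7(ii) and proves the claim.

For $\delta>0$, the set $\mathcal T_n=\{x^n:\sum_i\log\frac{Q(x_i)}{P(x_i)}\le n(K(Q)+\delta)\}$ has $Q^n(\mathcal T_n)\to1$. Moreover,
$$P^n(\mathcal B_n)\ge e^{-n(K(Q)+\delta)}\,Q^n(\mathcal B_n\cap\mathcal T_n).$$
Hence $E_P\le K(Q)$. Taking the infimum over $Q$ gives $E^*\le\inf_PE_P\le F$, which completes the proof of Theorem 1. ∎

### D. Proof under SEP (Theorem 2)

We use Rogers's covering theorem [18]: for fixed $a>1$, a ball of radius $a$ in $\mathbb R^n$ can be covered by $e^{n\log a+O(\log n)}$ unit balls.

Take an optimal one-decoder code for $(R_1,D_0)$. Cover the ball of radius $\sqrt{nD_0}$ around each codeword by balls of radius $\sqrt{nD_2}$. This requires rate $\frac12\log\frac{D_0}{D_2}\le R_2$ and proves the lower bound in (2). The upper bound follows by ignoring either decoder.

The first two constraints on $(E_1,E_2)$ follow from the one-decoder converse. The third follows from $\mathrm P^n\le\mathrm P_1^n+\mathrm P_2^n$.

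For achievability, rate transfer lets us give all codes the sizes $\log M_j=nR_j+o(n)$. The encoder uses the code of Theorem 1 whenever that code meets both levels. Otherwise it uses an optimal one-decoder code for the decoder with the larger $E_j$. If that is decoder 2, the index is split between the two messages. A flag bit in the first message records the choice.

The favored decoder fails only if its one-decoder code fails. The other fails only if the code of Theorem 1 fails. This achieves every pair in the stated region. ∎

## V. Proof of the Closed-Form Bounds (Theorem 3 and Corollary 4)

### A. Preliminaries

Let $t_\nu(x)=Z_\nu^{-1}(1+x^2/\nu)^{-(\nu+1)/2}$ be the Student density. It is the mixture $\mathsf E[N_V(x)]$ with $V=\nu/\chi^2_\nu$. The next lemma is proved in the appendix.

**Lemma 10.** *We have $h(t_\nu)=\rho(\nu)+\frac12\log2\pi e$ and $\mathrm{KL}(t_\nu\|P_\nu)=\kappa(\nu)$. Both $\rho$ and $\kappa$ are decreasing bijections of $(0,\infty)$ onto itself. As $\nu\to\infty$,*
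$$\rho=\frac1\nu+\frac1{4\nu^2}+O(\nu^{-3}),\qquad\kappa=\frac1{\nu^2}-\frac1{3\nu^3}+O(\nu^{-4}).$$
*As $\nu\to0$,*
$$\rho=\frac1\nu+\frac12\log\frac e{2\pi\nu}+O(\nu),\qquad\kappa=\frac2\nu+\log\frac\nu4+O(\nu).$$

For every $a>0$,
$$\log(1+x^2/a)=\ell_{1/(a+1)}(x)+\log(1+1/a). \tag{10}$$
Taking $a=\nu$ gives
$$-\log t_\nu(x)=h(t_\nu)+\tfrac{\nu+1}2\big(\ell_{1/(\nu+1)}(x)-\kappa(\nu)\big). \tag{11}$$

**Lemma 11.** *Suppose the source consists of i.i.d. blocks of length $m$ with law $\tilde P$. Let $Q$ be a density on $\mathbb R^m$ with $\mathsf E_Q|\log Q|<\infty$ and $h(Q)>m(r+\frac12\log2\pi e)$. Then every sequence of ensembles with rates $(R_1,R_2)$ has JEP exponent at most $\mathrm{KL}(Q\|\tilde P)/m$.*

*Proof.* Assume that the divergence is finite. A ball of radius $\sqrt{nD}$ has volume at most $(2\pi eD)^{n/2}$. For any code, the set on which both levels are met therefore has volume at most
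$$\min\{M_1(2\pi eD_1)^{n/2},\,M_1M_2(2\pi eD_2)^{n/2}\}\le e^{n(r+\frac12\log2\pi e)+o(n)}.$$
By the law of large numbers, with $Q^{n/m}$-probability tending to one, the density $Q^{n/m}$ is at most $e^{-nh(Q)/m+o(n)}$. So this set has $Q^{n/m}$-probability $o(1)$, uniformly over codes. The change of measure in Section IV-C completes the proof. ∎

### B. The Upper Bound

Let $r=\rho(\nu)$. Apply Lemma 11 with $m=1$, $\tilde P=P_\nu$ and $Q$ equal to $t_\nu$ dilated by $1+\epsilon$. Dilation increases the entropy by $\log(1+\epsilon)$. By dominated convergence, $\mathrm{KL}(Q\|P_\nu)\to\kappa(\nu)$ as $\epsilon\downarrow0$. Hence $F\le E_{P_\nu}\le\kappa(\nu)$.

If $r\le0$, the same argument gives $F\le\kappa(\nu)$ for every $\nu$, and so $F=0$.

### C. The Lower Bound

Write $D=D_0$. Fix a finitely supported $Q$ with $K(Q)\le\kappa(\nu)$. We bound $R(Q,D)$ from above. Define the nonincreasing function
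$$G(\delta)=\inf_{P_{Y|X}}\Big\{I(X;Y)+\frac{\mathsf E(X-Y)^2}{2\delta}\Big\},\qquad\delta>0 .$$
The convex function $R(Q,\cdot)$ has a supporting line at $D$. Consequently, either $R(Q,D)=0$ or
$$R(Q,D)\le G(\delta)-\frac D{2\delta}\quad\text{for some }\delta>0. \tag{12}$$

*Step 1: a Gaussian majorant.* Let $p(x)=\mathsf E[N_V(x)]$ be a Gaussian scale mixture with $C=\mathsf E\max\{1,\sqrt{\delta/V}\}<\infty$. For every $v>0$,
$$N_v\le\max\{1,\sqrt{\delta/v}\}\,N_{\max\{v,\delta\}} .$$
Hence $p\le C\,(q*N_\delta)$, where the probability measure $q$ is a mixture of the laws $\mathcal N(0,\max\{V-\delta,0\})$.

Use the test channel proportional to $e^{-(x-y)^2/(2\delta)}q(dy)$, and bound $I(X;Y)$ by the mean divergence of this channel from $q$. This gives
$$G(\delta)\le-\mathsf E_Q\log\int e^{-(X-y)^2/(2\delta)}q(dy)\le-\mathsf E_Q\log p(X)-\tfrac12\log(2\pi\delta)+\log C. \tag{13}$$

For $p=t_\nu$, we have $C=c_\nu(\delta)$, and (11) gives $-\mathsf E_Q\log t_\nu\le h(t_\nu)$. Thus
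$$G(\delta)-\frac D{2\delta}\le\rho(\nu)+g(\delta)+\log c_\nu(\delta),\qquad g(\delta):=\frac12-\frac12\log\delta-\frac D{2\delta}. \tag{14}$$
The function $g$ has maximum $g(D)=\frac12\log\frac1D$ and decreases for $\delta\ge D$. The function $c_\nu$ is nondecreasing.

*Step 2: proof of (3).* For $\delta\le eD$, (14) is at most $g(D)+\rho(\nu)+\log c_\nu(eD)$. For $\delta\ge eD$, we have $G(\delta)-D/(2\delta)\le G(eD)$, and (14) at $\delta=eD$ bounds $G(eD)$ by the same quantity. By (12),
$$R(Q,D)\le\tfrac12\log\tfrac1D+\rho(\nu)+\Delta,\qquad\Delta=\log c_\nu(eD). \tag{15}$$

When $r=\rho(\nu)$, the right-hand side equals $R_1+\Delta$. Since (15) holds for every $Q$ with $K(Q)\le\kappa(\nu)$, we obtain $F_D(R_1+\Delta)\ge\kappa(\nu)$. Lemma 9 gives $F_D(R_1)\ge\kappa(\nu)-2\Delta$, and (2) completes the proof of (3).

*Step 3: proof of (4).* Put $\delta_0=(1+D_1)/2$. We show that for large $\nu$, (15) holds with $\Delta=\log c_\nu(\delta_0)$. For $\delta\le\delta_0$, the required bound follows from (14).

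For $\delta_0\le\delta\le1$, note that $c_\nu(1)\le1+\sqrt{2/\nu}$. So (14) is at most $g(\delta_0)+o(1)$ as $\nu\to\infty$.

For $\delta\ge1$, apply (13) to $p(x)=\delta^{-1/2}t_\nu(x/\sqrt\delta)$, for which $C=c_\nu(1)$. Using (10) with $a=\nu\delta$,
$$G(\delta)-\frac D{2\delta}\le\log\frac{Z_\nu\,c_\nu(1)}{\sqrt{2\pi}}+\frac{\nu+1}2\kappa(\nu)+\frac{1+1/\nu-D}{2\delta}\le\frac{1-D}2+o(1).$$
Here we used $Z_\nu\to\sqrt{2\pi}$ and $\nu\kappa(\nu)\to0$. Also, $\frac{1-D}2=g(1)\le g(\delta_0)$.

The $o(1)$ terms depend only on $\nu$. Moreover,
$$g(D)-g(\delta_0)=\tfrac12\big(\tfrac D{\delta_0}-1-\log\tfrac D{\delta_0}\big)$$
is at least its positive value at $D=D_1$. Hence, once $\nu$ exceeds a threshold depending only on $D_1$, every $\delta\ge\delta_0$ contributes at most $g(D)$ to (12). This proves the claimed form of (15).

As in Step 2, it follows that $F_D(R_1)\ge\kappa(\nu)-2\log c_\nu(\delta_0)$. The Cauchy–Schwarz and Chernoff inequalities give
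$$c_\nu(\delta_0)-1\le\sqrt{\Pr\{\chi^2_\nu>\nu/\delta_0\}}\le\exp\Big\{-\frac\nu4\Big(\frac1{\delta_0}-1+\log\delta_0\Big)\Big\}.$$
Since $\nu\sim1/r$ as $r\downarrow0$, (4) follows.

Finally, $\kappa(\nu)\sim r^2$, so $F_D$ is positive at all small positive margins. By monotonicity it is positive at every positive margin, and (2) gives $F>0$. ∎

### D. Proof of Corollary 4

We have
$$\log c_\nu(\delta)\le\sqrt\delta\;\mathsf E\sqrt{\chi^2_\nu/\nu}=\sqrt{\frac{2\delta}\nu}\,\frac{\Gamma(\frac{\nu+1}2)}{\Gamma(\frac\nu2)} .$$
This is at most $\sqrt\delta$ by Jensen's inequality, which with (3) proves (i). It is also $O(\sqrt{\delta\nu})$ as $\nu\to0$. In that limit, Lemma 10 gives $\nu r\to1$ and $2r-\kappa=2\log\frac1\nu+\log\frac{2e}\pi+o(1)$, which proves (iii).

As $\nu\to\infty$, Lemma 10 gives $1/\nu=r-r^2/4+O(r^3)$. Substituting into the expansion of $\kappa$ and using (4) proves (ii).

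For (iv), apply Rogers's theorem twice to the ball of squared radius $ne^{2r}=nD_0e^{2R_1}$. This covers the ball at both distortion levels with rates $(R_1,R_2)$, so the Chernoff bound gives the stated exponent. Lemma 11 with $Q=N_{e^{2r}+\epsilon}$ gives the converse.

To compare the two exponents, let $Q=N_{e^{2r}}$. Then $h(t_\nu)=h(Q)<-\mathsf E_Q\log t_\nu$. By (11) and the Donsker–Varadhan inequality,
$$\kappa(\nu)<\mathsf E_Q[\ell_{1/(\nu+1)}]\le\mathrm{KL}(Q\|N_1)=\tfrac12(e^{2r}-1)-r.\qquad∎$$

## VI. Proof for Rotation-Invariant Ensembles (Theorem 5)

### A. Achievability for Block Rotations

Multiply each block $x_b\in\mathbb R^m$ by an independent uniformly random orthogonal matrix. Apply the code of Section IV-B, and undo the rotations at the decoders. This ensemble is $m$-invariant.

By Jensen's inequality, the sum of $\ell_u$ over a rotated block is at most $m\log(1-u+u\|x_b\|^2/m)$. By (5), a failure therefore requires
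$$\sum_b\log\big(1-u+u\|X_b\|^2/m\big)>nE/m\quad\text{for some }u\in\mathcal U_N .$$
Since $\mathsf E\|X_b\|^2\le m$, this event has probability at most $Ne^{-nE/m}$. Letting $\delta\downarrow0$ as before gives $E_m^*\ge F/m$.

### B. Converse for Block Rotations

Fix $\delta\in(0,1)$ and $T>r-\frac12\log(1-\delta)$. For large $A$, put $p=\delta/A^2$ and
$$P=(1-p)N_{1-\delta}+pN_{A^2}\in\mathcal P .$$
Let $\tilde P$ be the law of a block drawn from $P^m$ and then rotated uniformly at random. An $m$-invariant ensemble has the same JEP under $P^n$ as under $\tilde P^{n/m}$.

Let $Q_0=\mathcal N(0,(1-\delta)I_m)$, and let $Q_1$ be uniform on the shell $\{A\le\|x\|\le2A\}$. We claim that, for some $b>0$ independent of large $A$,
$$\tilde P\ge(1-p)^mQ_0,\qquad\tilde P\ge bp\,Q_1. \tag{16}$$
The first bound is immediate.

For the second, consider the event that only the first coordinate is drawn from $N_{A^2}$ and that the other coordinates have total norm below $A$. For large $A$, this event has probability at least $p/2$. Given the other coordinates, the norm of the block has density at least $2e^{-2}/(\sqrt{2\pi}A)$ on $[A,2A]$. Under $Q_1$, the norm has density at most $m/A$. Both $\tilde P$ and $Q_1$ are rotation invariant, so (16) follows.

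Now take $Q=(1-\beta)Q_0+\beta Q_1$ with $\beta=T/\log A$, and let $A\to\infty$. Concavity of entropy gives
$$\frac{h(Q)}m\ge\frac12\log\big(2\pi e(1-\delta)\big)+T-o(1).$$
Convexity of relative entropy and (16) give
$$\mathrm{KL}(Q\|\tilde P)\le m\log\frac1{1-p}+\beta\log\frac{A^2}{b\delta}=2T+o(1).$$
Lemma 11 applies for large $A$, so $E_m^*\le2T/m$. Letting $\delta\downarrow0$ and $T\downarrow r$ proves (i).

### C. Converse for Full Rotations

Consider a sphere of radius $s$ and a ball of radius $\sqrt{nD}$. Their intersection lies on the boundary of a convex body contained in the ball. Surface area is monotone on convex bodies, so the intersection occupies at most a fraction $(\sqrt{nD}/s)^{n-1}$ of the sphere.

Fix $\alpha>e^{2r}$. On any sphere centered at the origin with $s^2\ge n\alpha$, a code succeeds on a fraction at most
$$\min\{M_1(D_1/\alpha)^{(n-1)/2},\,M_1M_2(D_2/\alpha)^{(n-1)/2}\}=o(1).$$
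The conditional JEP of an $n$-invariant ensemble is constant on each such sphere. Hence, uniformly in $P$,
$$\mathrm P^n(P)\ge(1-o(1))\Pr\{\|X^n\|^2\ge n\alpha\}. \tag{17}$$

Let $X=\sqrt{n\alpha}$ with probability $1/(n\alpha)$, and $X=0$ otherwise. This source lies in $\mathcal P$, and the right-hand side of (17) tends to $1-e^{-1/\alpha}$. Letting $\alpha\downarrow e^{2r}$ proves the first claim of (ii).

If a fixed $P$ has a positive exponent, then (17) shows that $\Pr\{X_1^2\ge n\alpha\}$ decays exponentially in $n$. It follows that $\mathsf E_P[e^{\theta X^2}]<\infty$ for some $\theta>0$, which proves the second claim. ∎

## VII. Conclusion

We determined the minimax exponents of successive refinement over all memoryless sources with a given bound on the second moment. Rotation-invariant codebooks cannot guarantee a vanishing JEP uniformly over this class. The best codes guarantee an exponentially small one at every positive margin, and Student-$t$ sources are asymptotically least favorable in the three regimes of Corollary 4.

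Two questions remain. We have not evaluated $F$ in closed form at fixed distortion and margin, where (3) leaves a gap. We have also not decided whether the upper bound in (2) is always tight when $R_2<\frac12\log\frac{D_1}{D_2}$. Tightness would mean that the class remains successively refinable at every positive exponent.

## Appendix

### A. Proof of Lemma 6

(i) For $P\in\mathcal P$, the Donsker–Varadhan inequality gives
$$\mathsf E_Q[\ell_u]\le\mathrm{KL}(Q\|P)+\log\mathsf E_P[e^{\ell_u}]\le\mathrm{KL}(Q\|P).$$
It remains to find $P$ attaining equality with $K(Q)$. If $\mathsf E_Q[X^2]\le1$, take $P=Q$. Otherwise, the concave function $u\mapsto\mathsf E_Q[\ell_u]$, extended to $[0,1]$, has a maximizer $u>0$.

If $u<1$, its derivative vanishes at $u$. Then $P(x)=Q(x)/(1-u+ux^2)$ has total mass one and second moment one.

If $u=1$, then $Q(0)=0$, and the derivative $1-\mathsf E_Q[X^{-2}]$ is nonnegative. Take $P(x)=Q(x)/x^2$ on the support of $Q$, and put the remaining mass at zero. Again $P$ has second moment one.

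In both cases, $\mathrm{KL}(Q\|P)=K(Q)$.

(ii) Given $u\in[0,1)$, let $u'=(\lfloor(N-2)u\rfloor+1)/N\in\mathcal U_N$. Then $u'\ge\frac{N-2}Nu$ and $1-u'\ge\frac{N-2}N(1-u)$. Hence $\ell_u\le\ell_{u'}+\log\frac N{N-2}$. ∎

### B. Proof of Lemma 7

For (i), replace $(Y_1,Y_2)$ by $(X,X)$ with probability $t$, independently of everything else. The bound on the informations follows from convexity of mutual information in the channel.

For (ii), suppose that such a channel exists for every $\gamma>0$. Apply (i) with $t=\gamma/(D_2+\gamma)$. The distortions become at most $D_1$ and $D_2$, and the slack in the informations becomes $\gamma+tH(Q)$. This slack tends to zero with $\gamma$, so $(R_1,R_2)\in\mathcal R(Q)$. ∎

### C. Proof of Lemma 8

Round the joint law of $(X,Y_1,Y_2)$ to an $n$-type with first marginal $Q$. This changes the informations and distortions by $o(1)$, uniformly over $Q$ and the channel.

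Fix $x^n$ of type $Q$. A uniformly random $y_1^n$ of the prescribed type has the prescribed joint type with $x^n$ with probability at least $e^{-nI(X;Y_1)}/\mathrm{poly}(n)$. Given such a pair, draw $y_2^n$ uniformly from the prescribed conditional type class of $y_1^n$. It completes the joint type with probability at least $e^{-nI(X;Y_2|Y_1)}/\mathrm{poly}(n)$.

At each layer, draw $n^2$ times the reciprocal of the corresponding bound many codewords. Then $x^n$ is missed with probability at most $2e^{-n^2}$. A union bound over at most $|\mathcal X|^n$ sequences completes the proof. ∎

### D. Proof of Lemma 10

Under $t_\nu$, the variable $W=(1+X^2/\nu)^{-1}$ has the $\mathrm{Beta}(\frac\nu2,\frac12)$ distribution. Thus $\mathsf E[-\log W]=\xi(\nu)$, which gives the entropy.

Also, $\mathsf E[W]=\frac\nu{\nu+1}$, so $t_\nu(x)\frac{\nu+1}{\nu+x^2}$ is a probability density. Integrating $\frac{\nu+x^2}{\nu+1}$ against it gives one, so its second moment is one. It is proportional to $(1+x^2/\nu)^{-(\nu+3)/2}$, and hence it is the density of $P_\nu$. The formula for the divergence follows.

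The standard integral representations of $\psi$ and of the logarithm give
$$\kappa(\nu)=\int_0^\infty e^{-\nu s}k(s)\,ds,\qquad k(s)=\frac2{1+e^{-s}}-\frac{1-e^{-s}}s .$$
The function $k$ is positive and bounded, and $k(s)=s-s^2/6+O(s^3)$ near zero. Hence $\kappa'<0$, the stated expansion of $\kappa$ holds as $\nu\to\infty$, and
$$-\kappa'(\nu)=2\nu^{-3}-\nu^{-4}+O(\nu^{-5}).$$

Since $(\log Z_\nu)'=\frac1{2\nu}-\frac{\xi(\nu)}2$, direct differentiation gives $\rho'=\frac{\nu+1}2\kappa'<0$. Stirling's formula gives $Z_\nu\to\sqrt{2\pi}$, and so $\rho(\nu)\to0$ as $\nu\to\infty$. Integrating $\rho'$ from infinity gives the expansion of $\rho$.

As $\nu\to0$, we have $\xi(\nu)=\frac2\nu-2\log2+O(\nu)$ and $Z_\nu=2\nu^{-1/2}(1+O(\nu))$. These give the remaining expansions and show that both $\rho$ and $\kappa$ tend to infinity. ∎
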